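# FedDecode: Tackling Client Drift at the Server with the Help of Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

FedVARP lets a federated server remove the error due to partial client participation while the clients run plain local SGD. It leaves a second error, client drift, which is usually regarded as the price of not modifying the clients. We ask whether a server can remove this error too, with the client learning rate and the number of local steps held fixed. We find that gradient noise makes this possible. With exact gradients no server can remove the drift, even for strongly convex losses. With Gaussian gradient noise of any known positive definite covariance, however small, the law of a client's answer determines its gradient field. This holds for any number of local steps and for all smooth confining losses, convex or not, and it follows from the uniqueness of optimal transport maps. We then give FedDecode, a server-side algorithm with no error floor in this model. In $T$ rounds it attains squared gradient norm $O(1/\sqrt T)$ for non-convex losses, and the optimal excess loss $O(1/T)$ for strongly convex ones. These are guarantees on rounds: the constants are not explicit, and the server's computation is not efficient.

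## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with many clients. The standard algorithm, FedAvg [McMahan et al., 2017], sends the model to a few clients in each round. Each of them runs $\tau$ steps of SGD with learning rate $\eta$, and the server averages the results. On heterogeneous data this creates two errors. *Partial participation error* arises because the sampled clients do not represent the population. *Client drift* arises because every local step after the first evaluates the gradient away from the server's model [Karimireddy et al., 2020].

Jhunjhunwala et al. [2022] showed that the first error can be removed at the server alone. Their algorithm, FedVARP, stores each client's last update and uses it as a control variate. For $\eta\tau L\le 1/10$, with a decreasing server learning rate and enough rounds, their bound on the squared gradient norm tends to

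$$
O\big(\eta^2L^2(\tau-1)\sigma^2\big)+O\big(\eta^2L^2\tau(\tau-1)\sigma_g^2\big). \tag{1}
$$

Here $L$ is the smoothness constant, $\sigma^2$ bounds the gradient variance, and $\sigma_g$ bounds the heterogeneity. The authors attribute this floor to leaving the local procedure unchanged.

Is the floor really forced by the local procedure? The server chooses where local training starts and sees where it ends. It might be able to learn how to undo the extra $\tau-1$ steps. Existing corrections do not achieve this: they modify the local steps, shrink $\eta$, or cancel only the leading term of the bias. To our knowledge, no published server-side method converges exactly on general smooth losses at fixed $\eta$ and $\tau\ge2$.

**Our Contributions.** We show that the noise which enlarges the bound (1) also carries the information needed to remove it.

- We prove that under known Gaussian gradient noise, the $\tau$-step transition law of local SGD determines the local gradient field (Theorem 2). We need neither convexity, nor a continuous Hessian, nor a small value of $\eta\tau L$. A short example shows that this fails without noise (Theorem 1).
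- We show that this inverse problem is well posed. From $O(n)$ answers of a client, the server can learn a *decoder* that undoes its extra local steps with error $O(n^{-1/2})$. The exponent does not depend on the dimension, although the loss ranges over a nonparametric class.
- We propose FedDecode, which averages decoded client models and removes both terms of (1) (Theorem 3). If the gradients also contain noise of unknown law and size $\sigma_0$, such as minibatch noise, the only floor is $O(\sigma_0^4)$.

The noise model covers the additive Gaussian oracle and clients that inject Gaussian noise, as in federated Langevin dynamics [Deng et al., 2021]. It does not cover minibatch noise alone. Our results are theoretical, and we report no experiments.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm and $G_\#\nu$ for the image of a measure $\nu$ under a map $G$. The objective is

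$$
f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d .
$$

In each round, $M$ of the $N$ clients are sampled uniformly without replacement, independently of the past. A sampled client $i$ receives a point $x_0$ and runs LocalSGD:

$$
x_{k+1}=x_k-\eta\nabla f_i(x_k,\xi_k),\qquad k=0,\dots,\tau-1 .
$$

It returns $x_\tau$, which we call its *answer*. The values $\eta$ and $\tau$ are fixed and known. A *server-side method* chooses the starting points and its output as arbitrary, possibly randomized, functions of the earlier answers.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $\eta L<1$.

**Assumption 2 (Confinement).** There are $\beta\in(0,1)$ and $R>0$ such that each map $G_i=\mathrm{id}-\eta\nabla f_i$ satisfies $\|G_i(w)\|\le\beta\|w\|+R$.

Assumption 2 holds for strongly convex losses, and for Lipschitz losses with weight decay. The server knows $L$, $\beta$ and $R$.

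**Assumption 3 (Gaussian noise component).** At each step, $\nabla f_i(w,\xi)=\nabla f_i(w)+z+\zeta$, where $z$ and $\zeta$ are fresh independent draws. The vector $z$ has law $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ known. The law of $\zeta$ is unknown and may depend on $i$ and $w$. It satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^4\le\sigma_0^4$, where $\sigma_0\le1$.

### 2.1 The Error Floor Without Noise

We begin with exact gradients, as a baseline.

**Theorem 1 (Floor with exact gradients).** *Let $\tau\ge2$, $\eta L<1$ and $\sigma_g>0$. There are two problems with $d=1$, $N=2$ and exact gradients, whose local objectives are $L/4$-strongly convex and satisfy Assumptions 1 and 2 and $\|\nabla f_i-\nabla f\|\le\sigma_g$, with the following property. After any number of rounds, the output $\hat w$ of any server-side method satisfies*

$$
\mathbb E\|\nabla f(\hat w)\|^2\ge c_0\min\{1,\eta\tau L\}^2\sigma_g^2
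$$

*on at least one of them, where $c_0>0$ is an absolute constant.*

The proof, in Appendix B, applies the classical non-uniqueness of iterative roots [Kuczma et al., 1990]. Two different gradient steps can have exactly the same $\tau$-fold composition.

### 2.2 Identifiability With Noise

Any amount of Gaussian noise removes this ambiguity.

**Theorem 2 (Identifiability).** *Let $\tau\ge1$. Suppose two clients satisfy Assumptions 1–3 with $\sigma_0=0$, and their answers have the same law from every starting point. Then their objectives have the same gradient everywhere.*

**Remark 1.** The proof, in Appendix C, has three steps. First, noise makes the stationary law $\pi$ of the $\tau$-step chain unique, so $\pi$ is also stationary for a single step. Second, this gives $\pi=(G_\#\pi)*\mathcal N(0,\eta^2\Sigma)$ for $G=\mathrm{id}-\eta\nabla f_i$, which determines $G_\#\pi$. Third, $G$ is the gradient of a convex function even when $f_i$ is not convex. It is therefore the unique optimal transport map from $\pi$ to $G_\#\pi$ [Brenier, 1991].

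**Remark 2.** A heuristic calculation shows why small noise suffices. For $d=1$ and $\tau=2$, the answer is approximately $G(G(x))+G'(G(x))Z_0+Z_1$, where $Z_0,Z_1$ are the noise terms. Its variance reveals the slope $G'(G(x))$. The derivative of the noiseless answer gives only the product $G'(G(x))G'(x)$.

The proof of Theorem 2 involves a Gaussian deconvolution, so it does not by itself give a useful rate. The next section obtains one.

## 3 The FedDecode Algorithm and its Convergence Analysis

Let $\mathcal G$ be the set of maps $\mathrm{id}-\eta\nabla g$ with $g$ satisfying Assumptions 1 and 2. From now on, $C$ and $c$ denote positive constants that depend only on $d,\eta,\tau,L,\beta,R,\Sigma$. They may change from line to line.

### 3.1 Proposed FedDecode Algorithm

The first local step evaluates the gradient exactly at the point $x$ sent by the server. With $\sigma_0=0$, the law of the answer thus depends on $x$ only through $G(x)$, and the noise makes this dependence smooth. FedDecode learns to invert it.

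**Decoders.** We use a feature map $\Phi:\mathbb R^d\to\mathbb R^p$ of the form

$$
\Phi(y)=\big(y,\ \cos\langle\omega_j,y\rangle,\ \sin\langle\omega_j,y\rangle\big)_{j\le J}. \tag{2}
$$

For $G\in\mathcal G$, consider the *model chain* $x_{k+1}=G(x_k)+Z_k$, with independent $Z_k\sim\mathcal N(0,\eta^2\Sigma)$. Its mean feature vector factors as

$$
D_G(x):=\mathbb E[\Phi(x_\tau)\mid x_0=x]=m_G(G(x)),
$$

where $m_G$ is smooth. By Lemma 5, one finite set of frequencies $\omega_j$ gives every $m_G$ a smooth left inverse $\theta_G$. We call $\theta_G$ the *decoder*, since $\theta_G(D_G(x))=G(x)$.

**Signatures.** Let $X$ have density $\lambda(x)\propto(1+\|x\|^2)^{-d}$, and start the model chain at $X$. The *signature* of $G$ is the pair of measures

$$
\Psi(G)=\big(\mathrm{Law}(X,D_G(X)),\ \mathrm{Law}(X,x_\tau)\big).
$$

With $s=d+p+3$, we compare measures in the dual Sobolev norm

$$
\|\nu\|_*=\sup\Big\{\int\psi\,d\nu:\ \|\psi\|_{W^{s,2}}\le1\Big\}.
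$$

The norm of a pair is the sum of the two norms, and we set $\rho(G,H)=\|\Psi(G)-\Psi(H)\|_*$. This norm is weak enough for signatures to be estimated at rate $n^{-1/2}$. Our main technical result, Lemma 7, shows that it still controls the decoding error linearly.

The algorithm communicates through one routine. $\mathrm{Hold}(x,b)$ broadcasts $x$ in consecutive rounds until every client has answered at least $b$ times, and keeps the first $b$ answers of each client.

> **Algorithm 1: FedDecode**
>
> **Input:** calibration size $n_0$, number of stages $Q$, batch sizes $b_0,\dots,b_{Q-1}$.
>
> *Calibration*
>
> 1. For $l=0,\dots,l_*=\lceil\frac12\log_2n_0\rceil$, repeat $n_l=\lceil n_02^{-3l/2}\rceil$ times: draw a fresh $X\sim\lambda$ and run $\mathrm{Hold}(X,2^l)$.
> 2. For each client and repetition, let $y$ be the mean of $\Phi$ over the $2^l$ answers. For $l\ge1$, let $y',y''$ be the means over the two halves. Form $\Xi_0=\delta_{(X,y)}$ at level $0$, and $\Xi_l=\delta_{(X,y)}-\frac12\delta_{(X,y')}-\frac12\delta_{(X,y'')}$ at level $l\ge1$.
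> 3. For each client $i$, form $\hat\Psi_i$. Its first component is the sum over $l$ of the average of the $n_l$ copies of $\Xi_l$. Its second is the empirical law of the $n_0$ pairs ($X$, answer) at level $0$.
> 4. Let $\hat G_i$ minimize $\|\Psi(H)-\hat\Psi_i\|_*$ over a finite $n_0^{-1/2}$-net of $(\mathcal G,\rho)$. Store $\theta_i=\theta_{\hat G_i}$.
>
> *Training*
>
> 5. Set $w^{(0)}=0$, and let $\Pi$ be the projection onto $\mathcal B=\{w:\|w\|\le R/(1-\beta)\}$.
> 6. For $t=0,\dots,Q-1$, run $\mathrm{Hold}(w^{(t)},b_t)$. Let $y_i^{(t)}$ be the mean of $\Phi$ over the answers of client $i$, and set
> $$w^{(t+1)}=\Pi\Big(\frac1N\sum_{i=1}^N\theta_i\big(y_i^{(t)}\big)\Big).$$

The fitted map $\hat G_i$ is used only to select a decoder, and it need not be pointwise accurate. The gradient information used in training comes from fresh answers at $w^{(t)}$.

**Comparison with FedVARP.** The two algorithms use the same protocol. Clients keep no state, all sampled clients receive the same model, and each returns one vector. FedVARP matches the FedAvg update in expectation, so noise does not cure its drift. On quadratics, for example, additive noise leaves its expected iterates unchanged. FedDecode stores a nonlinear decoder for each client in place of a past update.

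**Comparison with SCAFFOLD and Richardson–Romberg extrapolation.** SCAFFOLD [Karimireddy et al., 2020] corrects every local step. With stochastic gradients and a fixed learning rate it can still have a stationary bias [Tang and Peng, 2026]. Mangold et al. [2025] combine FedAvg runs at two learning rates to cancel the first-order bias, assuming strong convexity and bounded third derivatives. A higher-order bias remains. Both methods are practical and allow more general noise. Under Gaussian noise, FedDecode removes the whole bias using a single learning rate.

### 3.2 Convergence Analysis of FedDecode

**Theorem 3 (Convergence of FedDecode).** *Suppose Assumptions 1–3 hold, and let $\tau\ge1$ be arbitrary. Put $\ell_N=\log_2(2N)$ and let $T\ge N\ell_N/M$. In each case below, the parameters can be chosen so that FedDecode uses at most $CT$ rounds in expectation.*

*(a) For general $f$,*

$$
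\frac1Q\sum_{t<Q}\mathbb E\|\nabla f(w^{(t)})\|^2\le \underbrace{\frac{C}{\sqrt{MT}}}_{\text{sampling error}}+\underbrace{C\Big(\frac{N\ell_N}{MT}\Big)^{2/3}}_{\text{decoding error}}+\underbrace{C\sigma_0^4}_{\text{unknown noise}} .
$$

*(b) If $f$ is $\mu$-strongly convex, then with $C$ also depending on $\mu$,*

$$
\mathbb E f(w^{(Q)})-\min f\le C\,\frac{N\ell_N}{MT}+C\sigma_0^4 .
$$

The proof is in Appendix D.

**Remark 3.** For $\sigma_0=0$ there is no floor. The leading term in (a) has the dependence on $M$ and $T$ that FedVARP obtains by taking $\eta\propto T^{-1/2}$, but here $\eta$ is fixed. The order $1/T$ in (b) is optimal even for methods that control the local steps. Indeed, for $f_i(w)=\frac L2\|w-w^*\|^2$, the task is to estimate $w^*$ from $M\tau T$ Gaussian observations.

**Remark 4.** The constant $C$ does not depend on $N$, $M$, $T$ or the particular losses. However, both $C$ and the number $J$ of frequencies come from compactness arguments. We have no bound on their growth with $d$, $\tau$ or $\Sigma^{-1}$. Step 4 of the algorithm is an exhaustive search.

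## 4 Related Work

**Bias of Local Updates.** Pathak and Wainwright [2020] and Charles and Konečný [2021] describe the incorrect fixed points of FedAvg. Glasgow et al. [2022] study the further bias caused by gradient noise. Charles and Rush [2021] ask when an iterated gradient step is itself a gradient field. FedInit [Sun et al., 2023] changes the clients' starting points, and its exact convergence guarantee uses a learning rate that decreases with $T$. These works analyze particular update rules, whereas we ask what a server can infer from the answers.

**Inference from Subsampled Processes.** Recovering a Markov process from widely spaced observations is a classical aliasing problem. Reversibility resolves it for diffusions [Hansen and Scheinkman, 1995], although estimation is then ill posed [Gobet et al., 2004]. The SGD chain is in general not reversible, and its stationary law is not a Gibbs measure. We use optimal transport in place of reversibility. The description of a Langevin step as a pushforward followed by heat flow appears in Wibisono [2018]. Salim et al. [2020] use the fact that a short gradient step is an optimal transport map.

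**Statistical Tools.** Our calibration is a minimum distance estimator [Wolfowitz, 1957]. The increments $\Xi_l$ are the antithetic multilevel construction for nonlinear functions of a mean [Blanchet and Glynn, 2015; Giles, 2015]. Deducing stability from compactness and an injective linearization is a standard strategy in inverse problems; see Stefanov and Uhlmann [2009].

## 5 Conclusion

We asked whether the client drift left by FedVARP can also be removed at the server. With exact gradients it cannot. With known Gaussian gradient noise it can, for any number of local steps, and at the optimal rate in $T$ for strongly convex losses. It remains open whether the noise covariance must be known, and whether a decoder can be learned with rounds and computation polynomial in the dimension.

## A Notations and Basic Results

Put $a=1-\eta L>0$. Each $G\in\mathcal G$ is $2$-Lipschitz and is the gradient of an $a$-strongly convex function. It is therefore a bi-Lipschitz bijection. Almost everywhere, its Jacobian is symmetric with eigenvalues in $[a,2]$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact under locally uniform convergence.

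Let $\varphi$ be the density of $\mathcal N(0,\eta^2\Sigma)$. It satisfies $|\partial^\alpha\varphi(x)|\le C_\alpha e^{-3\|x\|}$. Its Fourier transform has no zeros, so convolution with $\varphi$ is injective on finite signed measures. Define

$$
SF=\varphi*F,\qquad K_GF=(SF)\circ G,\qquad P_G=K_G^\tau .
$$

Then $m_G=SK_G^{\tau-1}\Phi$ and $D_G=P_G\Phi$. On measures, $\nu K_G=(G_\#\nu)*\varphi$.

Call a smooth map $F$ *tame* if $\|F(0)\|\le C$ and its derivatives of each order $k\ge1$ are bounded by a constant $C_k$. Compositions of tame maps are tame.

**Lemma 1 (Smoothing).**

1. *If $F$ is $C$-Lipschitz and $\|F(0)\|\le C$, then $SK_G^kF$ is tame for $0\le k\le\tau$, uniformly in $G\in\mathcal G$. For every Lipschitz $F$, $\|\nabla^2SF\|\le C\,\mathrm{Lip}(F)$.*
2. *If $\|F(x)\|\le\Lambda e^{\|x\|}$, then $\|SF(x)\|+\|\nabla SF(x)\|\le C\Lambda e^{\|x\|}$.*
3. *If $G_n\to G$ in $\mathcal G$ and $F$ is Lipschitz, then $K_{G_n}^kF$, $SK_{G_n}^kF$ and $\nabla SK_{G_n}^kF$ converge locally uniformly to their counterparts for $G$.*

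*Proof.* The operator $K_G$ at most doubles a Lipschitz constant. For part 1, put one derivative on the Lipschitz function and the others on $\varphi$. For part 2, put the derivative on $\varphi$. For part 3, drive the chains with the same noise and use dominated convergence. The families are uniformly Lipschitz, so their pointwise convergence is locally uniform. ∎

**Lemma 2 (Stationary law).** *Each $K_G$ has an invariant probability density $\pi_G>0$ with $|\partial^\alpha\pi_G(x)|\le C_\alpha e^{-3\|x\|}$. If a finite signed measure $\nu$ has total mass zero and $\nu P_G=\nu$, then $\nu=0$.*

*Proof.* The model chain started at $0$ satisfies $\|x_k\|\le\sum_{j<k}\beta^j(R+\|Z_{k-1-j}\|)$. By independence and Jensen's inequality,

$$
\mathbb Ee^{3\|x_k\|}\le\big(\mathbb Ee^{3(R+\|Z_0\|)}\big)^{1/(1-\beta)} .
$$

The Cesàro averages of the laws of $x_k$ are thus tight. Since $K_G$ preserves bounded continuous functions, any limit $\pi_G$ is invariant, and it obeys the same moment bound. Invariance gives the density $\pi_G(x)=\int\varphi(x-G(y))\,\pi_G(dy)$. Positivity and the derivative bounds follow.

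Suppose $\nu\ne0$ has mass zero. Then $\nu_+P_G$ and $\nu_-P_G$ both have everywhere positive densities. Hence $\nu P_G$ has strictly smaller total variation than $\nu$, and cannot equal $\nu$. ∎

**Lemma 3 (Actual answers).** *Let $Y$ be the answer of client $i$ from $x$. For Lipschitz $F$,*

$$
\|\mathbb EF(Y)-P_{G_i}F(x)\|\le C\,\mathrm{Lip}(F)\,\sigma_0^2 .
$$

*The mean $y$ of $b$ independent copies of $\Phi(Y)$ satisfies $\mathbb E\|y-\mathbb Ey\|^4\le C/b^2$.*

*Proof.* The actual one-step operator is $K'F(x)=\mathbb E\,(SF)(G_i(x)-\eta\zeta)$. Taylor's theorem, $\mathbb E\zeta=0$ and Lemma 1 give $\|K'F-K_{G_i}F\|_\infty\le C\,\mathrm{Lip}(F)\sigma_0^2$. The first claim follows from

$$
K'^{\,\tau}-K_{G_i}^\tau=\sum_{k<\tau}K'^{\,k}(K'-K_{G_i})K_{G_i}^{\tau-1-k}.
$$

Next, $\|Y-G_i^\tau(x)\|\le2^\tau\eta\sum_{k<\tau}(\|z_k\|+\|\zeta_k\|)$. So $\Phi(Y)$ has fourth central moment at most $C$, uniformly in $x$. Expanding the fourth power of the mean gives the second claim. ∎

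**Lemma 4 (Cost of Hold).** *$\mathrm{Hold}(x,b)$ takes $O\big(\frac NM(b+\ell_N)\big)$ rounds in expectation.*

*Proof.* After $t$ rounds, a given client has answered $\mathrm{Bin}(t,M/N)$ times. For $t\ge2bN/M$, the Chernoff and union bounds show that the routine is unfinished with probability at most $\min\{1,Ne^{-tM/(8N)}\}$. Sum over $t$. ∎

## B Proof of the Noiseless Floor (Theorem 1)

Define $\kappa$ by $e^{-\kappa}=1-\eta L/2$, so that $\eta L/2\le\kappa\le\eta L$. Put

$$
r=\frac{\sigma_g}L,\qquad \omega=\frac{2\pi}{\tau\kappa},\qquad \delta=\frac{\min\{1,\tau\kappa\}}{20},\qquad
h(t)=t+\frac\delta\omega\Big[\sin\Big(\omega t+\frac\pi\tau\Big)-\sin\frac\pi\tau\Big].
$$

The function $h$ is an increasing bijection of $\mathbb R$ with $h(0)=0$ and $h(t-\tau\kappa)=h(t)-\tau\kappa$.

Let $G_0(x)=e^{-\kappa}x$. Define $G=G_0$ on $x\le0$, and $G(re^{h(t)})=re^{h(t-\kappa)}$ on $x>0$. Then $G$ is continuous and $G^\tau=G_0^\tau$. At $x=re^{h(t)}$,

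$$
\log G'(x)=h(t-\kappa)-h(t)+\log h'(t-\kappa)-\log h'(t).
$$

Hence

$$
|\log G'+\kappa|\le\delta\kappa+\frac{\delta\omega\kappa}{1-\delta}\le\Big(\frac1{20}+\frac{2\pi}{19}\Big)\kappa<\frac\kappa2 .
$$

This gives $(1-G')/\eta\in[L/4,3L/4]$. So $G=\mathrm{id}-\eta g'$ for an $L$-smooth, $L/4$-strongly convex function $g$. Likewise $G_0=\mathrm{id}-\eta g_0'$ with $g_0(x)=Lx^2/4$.

The first problem has local objectives $g(w+r)$ and $g(w-r)$, with average $f$. The second uses $g_0$ in the same way, with average $f^0$. In both, the heterogeneity is at most $Lr=\sigma_g$, and Assumption 2 holds with $\beta=1-\eta L/4$ and $R=\eta\sigma_g$. The two problems give identical answers from every starting point, so $\hat w$ has the same law in both.

Since $\sin(\pi/\tau)\ge2/\tau$, we have $h(-\kappa)\le-\kappa-2\delta\kappa/\pi$. Therefore

$$
f'(0)=\frac{e^{-\kappa}r-G(r)}{2\eta}\ge\frac{r}{4\eta}\big(1-e^{-2\delta\kappa/\pi}\big)\ge c_1\min\{1,\eta\tau L\}\,\sigma_g
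$$

for an absolute constant $c_1>0$. For every $w$,

$$
f'(0)\le|f'(w)|+L|w|=|f'(w)|+2|(f^0)'(w)| .
$$

Substituting $\hat w$, squaring and taking expectations proves the theorem. ∎

## C Proof of Identifiability (Theorem 2)

Let $G,H\in\mathcal G$ satisfy $P_G=P_H$. The measure $\pi_G-\pi_H$ has mass zero and is invariant under $P_G$. By Lemma 2, $\pi_G=\pi_H=:\pi$. Thus

$$
(G_\#\pi)*\varphi=\pi=(H_\#\pi)*\varphi ,
$$

and so $G_\#\pi=H_\#\pi$.

We finish with the usual uniqueness argument for Brenier maps. Write $G=\nabla\phi$ with $\phi$ strongly convex. Both $\phi$ and its conjugate $\phi^*$ grow at most quadratically. By the Fenchel–Young inequality,

$$
\int\langle x,H(x)\rangle\,d\pi\le\int\big[\phi(x)+\phi^*(H(x))\big]d\pi=\int\big[\phi(x)+\phi^*(G(x))\big]d\pi=\int\langle x,G(x)\rangle\,d\pi .
$$

Exchanging $G$ and $H$ gives the reverse inequality. So Fenchel–Young is tight $\pi$-almost everywhere, which means that $H=\nabla\phi=G$ $\pi$-almost everywhere. Since $\pi>0$ and both maps are continuous, $G=H$. ∎

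## D Convergence Result for FedDecode (Theorem 3)

Section D.1 states four lemmas, Section D.2 derives the theorem from them, and Section D.3 proves them.

### D.1 Intermediate Lemmas

**Lemma 5 (Decoders exist).** *There is a feature map of the form (2) such that every $m_G$, $G\in\mathcal G$, has a left inverse $\theta_G:\mathbb R^p\to\mathbb R^d$ that is tame, uniformly in $G$.*

We fix this $\Phi$, and one such decoder for each $G$.

**Lemma 6 (Test functions).** *Let $G,H\in\mathcal G$. Let $A:\mathbb R^d\to\mathbb R$ be smooth, with $|\partial^\alpha A(x)|\le\Lambda e^{-\|x\|}$ for $|\alpha|\le s$. Then*

$$
\Big\|\int A\,[F\circ D_G-F\circ D_H]\,dx\Big\|\le C\Lambda\,\rho(G,H)\quad\text{for tame }F\text{ on }\mathbb R^p, \tag{3}
$$

$$
\Big|\int A\,(P_G-P_H)F\,dx\Big|\le C_F\Lambda\,\rho(G,H)\quad\text{for }F\in C_c^\infty(\mathbb R^d). \tag{4}
$$

**Lemma 7 (Stability of decoding).** *For all $G,H\in\mathcal G$ and $x\in\mathbb R^d$,*

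$$
\|\theta_H(D_G(x))-G(x)\|\le Ce^{\|x\|}\rho(G,H).
$$

**Lemma 8 (Calibration).** *The finite net in Algorithm 1 exists. Calibration takes $O(n_0N\ell_N/M)$ rounds in expectation, and for every client,*

$$
\mathbb E\,\rho(G_i,\hat G_i)^2\le C\big(n_0^{-1}+\sigma_0^4\big).
$$

### D.2 Proof of Theorem 3

Each $G_i$ maps $\mathcal B$ into itself. So does their average $\bar G=\mathrm{id}-\eta\nabla f$. Put $e_t=w^{(t+1)}-\bar G(w^{(t)})$. Since $\Pi$ is nonexpansive,

$$
\|e_t\|\le\Big\|\frac1N\sum_i\big[\theta_i(y_i^{(t)})-G_i(w^{(t)})\big]\Big\| .
$$

Condition on the calibration and on $w^{(t)}$. The vectors $\theta_i(y_i^{(t)})$ are then independent. By Lemmas 3 and 5, each has variance at most $C/b_t$. By Taylor's theorem and Lemma 3, its mean is within $C/b_t+C\sigma_0^2$ of $\theta_i(D_{G_i}(w^{(t)}))$. By Lemma 7 and $w^{(t)}\in\mathcal B$, this last vector is within $C\rho(G_i,\hat G_i)$ of $G_i(w^{(t)})$. Lemma 8 now gives

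$$
\mathbb E\|e_t\|^2\le C\Big(\frac1{Nb_t}+\frac1{b_t^2}+\frac1{n_0}+\sigma_0^4\Big). \tag{5}
$$

We have $w^{(t+1)}-w^{(t)}=-\eta\nabla f(w^{(t)})+e_t$ and $L\le1/\eta$. Smoothness therefore yields

$$
f(w^{(t+1)})\le f(w^{(t)})-\frac\eta2\|\nabla f(w^{(t)})\|^2+\frac1{2\eta}\|e_t\|^2 . \tag{6}
$$

Put $q=MT/N\ge\ell_N$ and $n_0=\lceil q/\ell_N\rceil$. Calibration then takes $O(T)$ rounds in expectation.

**Part (a).** Take

$$
b_t=b=\big\lceil\max\{\sqrt{q/N},\,q^{1/3}\}\big\rceil,\qquad Q=\lceil q/(b+\ell_N)\rceil .
$$

Then $Q(b+\ell_N)\le4q$, so training takes $O(T)$ expected rounds by Lemma 4. The function $f$ varies by at most $C$ on $\mathcal B$. Summing (6) and using (5),

$$
\frac1Q\sum_{t<Q}\mathbb E\|\nabla f(w^{(t)})\|^2\le C\Big(\frac{b+\ell_N}q+\frac1{Nb}+\frac1{b^2}+\sigma_0^4\Big)\le C\Big(\frac1{\sqrt{Nq}}+\Big(\frac{\ell_N}q\Big)^{2/3}+\sigma_0^4\Big).
$$

**Part (b).** Put $\gamma=1-\eta\mu\in(0,1)$, and take

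$$
Q=\Big\lceil\frac{\log n_0}{\log(1/\gamma)}\Big\rceil,\qquad b_t=\big\lceil n_0\gamma^{(Q-1-t)/2}\big\rceil .
$$

Then $\sum_t(b_t+\ell_N)\le Cn_0\ell_N$, so training takes at most $CT$ expected rounds. Insert $\|\nabla f\|^2\ge2\mu(f-\min f)$ into (6) and unroll the recursion:

$$
\mathbb Ef(w^{(Q)})-\min f\le C\gamma^Q+C\sum_{t<Q}\gamma^{Q-1-t}\Big(\frac1{b_t}+\frac1{n_0}+\sigma_0^4\Big)\le C\Big(\frac1{n_0}+\sigma_0^4\Big).
$$

Since $1/n_0\le N\ell_N/(MT)$, this completes the proof. ∎

### D.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 5.**

*Step 1: choice of frequencies.* We show that finitely many frequencies give

$$
\|m_G(u)-m_G(u')\|\ge c\|u-u'\|\qquad\text{for all }G\in\mathcal G\text{ and }u,u'\in\mathbb R^d. \tag{7}
$$

Recall that $m_G(u)=\mathbb E\Phi(x_\tau)$ for the model chain with $x_1=u+Z_0$. Its first $d$ coordinates are within $C$ of $G^{\tau-1}(u)$. Also $\|G^{\tau-1}(u)-G^{\tau-1}(u')\|\ge a^{\tau-1}\|u-u'\|$. So (7) holds whenever $\|u-u'\|$ exceeds a constant $C_1$.

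Take a dense sequence $(\omega_j)$ in $\mathbb R^d$, and suppose no initial segment gives (7). Then there are $G_n$, $u_n$ and $h_n$, with $0<\|h_n\|\le C_1$, such that the characteristic functions of $x_\tau$ for $u_n$ and $u_n+h_n$ differ by at most $\|h_n\|/n$ at $\omega_1,\dots,\omega_n$.

Subtract $p_{n,k}=G_n^{k-1}(u_n)$ from $x_k$ in both chains. This multiplies both characteristic functions by the same phase. The recentred chains are driven by the maps

$$
x\mapsto G_n(p_{n,k}+x)-G_n(p_{n,k}),\qquad 1\le k<\tau .
$$

Along a subsequence, these converge locally uniformly to bi-Lipschitz maps. Along a further subsequence, $(\varphi(\cdot-h_n)-\varphi)/\|h_n\|$ converges in $L^1$ to some $\nu\ne0$, which is a difference quotient or a directional derivative of $\varphi$.

Push $\nu$ forward by each limiting map in turn, convolving with $\varphi$ after each. By dominated convergence, the Fourier transform of the resulting measure vanishes at every $\omega_j$. So this measure is zero. But each operation is injective on finite signed measures. This contradiction proves (7).

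*Step 2: a smooth left inverse.* Write $m=m_G$, which is tame by Lemma 1. By (7), $\nabla m(v)$ has a left inverse $\Gamma_v$ of norm at most $1/c$. There is a radius $r>0$, independent of $G$ and $v$, such that on $B(v,r)$ the map $u\mapsto\Gamma_v(m(u)-m(v))$ has Jacobian within $1/2$ of the identity. This map is injective on $B(v,r)$, and its image contains $B(0,r/2)$.

For $y\in B_v:=B(m(v),cr/2)$, let $\vartheta_v(y)$ be the preimage of $\Gamma_v(y-m(v))$. The derivatives of $\vartheta_v$ are uniformly bounded. If $m(u)\in B_v$, then $\|u-v\|<r/2$ by (7), and so $\vartheta_v(m(u))=u$.

Let $v$ range over a lattice fine enough that the balls $B(m(v),cr/8)$ cover the image of $m$. By (7), the balls $B_v$ have bounded overlap. So there are smooth functions $\chi_v$, supported in $B_v$ and with uniformly bounded derivatives, that sum to one on the image.

Let $\bar\vartheta$ be a mollification of a Lipschitz extension of $m^{-1}$ to $\mathbb R^p$. It is tame, and $\|\bar\vartheta-\vartheta_v\|\le C$ on $B_v$. Then

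$$
\theta_G=\bar\vartheta+\sum_v\chi_v\,(\vartheta_v-\bar\vartheta)
$$

is a tame left inverse of $m$. ∎

**Proof of Lemma 6.** Put $\langle x\rangle=(1+\|x\|^2)^{1/2}$. We have $\|D_G(x)\|\le C\langle x\rangle$ for all $G\in\mathcal G$. Let $\chi\in C_c^\infty(\mathbb R^p)$ equal one on the ball of radius $C$. For each coordinate of $F$, test the first component of the signature against

$$
\psi(x,y)=A(x)\lambda(x)^{-1}F(y)\,\chi(y/\langle x\rangle).
$$

This function vanishes unless $\|y\|\le C\langle x\rangle$. Its derivatives up to order $s$ are bounded by $C\Lambda\langle x\rangle^{2d+1}e^{-\|x\|}$. So $\|\psi\|_{W^{s,2}}\le C\Lambda$, which gives (3). For (4), test the second component against $A(x)\lambda(x)^{-1}F(y)$. ∎

**Proof of Lemma 7.** Write $\rho=\rho(G,H)$, and set

$$
\tilde H=\theta_H\circ D_G,\qquad V=G-\tilde H,\qquad \varepsilon=\sup_xe^{-\|x\|}\|V(x)\| .
$$

The field $V$ grows at most linearly, so $\varepsilon\le C$. We must show that $\varepsilon\le C\rho$.

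Since $H=\theta_H\circ D_H$, applying (3) to $F\circ\theta_H$ gives, for $A$ as in Lemma 6,

$$
\Big\|\int A\,[F\circ\tilde H-F\circ H]\,dx\Big\|\le C\Lambda\rho\qquad\text{for tame }F\text{ on }\mathbb R^d . \tag{8}
$$

*Step 1: regularity of the error.* Put $m_G^k=SK_G^k\Phi$ and $E_k=m_G^k-m_H^k$. Then $E_0=0$ and $m_G^{k+1}=S(m_G^k\circ G)$. Hence

$$
E_{k+1}=S(E_k\circ G)+S\big(m_H^k\circ G-m_H^k\circ\tilde H\big)+S\big(m_H^k\circ\tilde H-m_H^k\circ H\big).
$$

We claim that for $k\le\tau-1$,

$$
\|E_k(u)\|+\|\nabla E_k(u)\|\le C(\varepsilon+\rho)e^{\|u\|}. \tag{9}
$$

The first term of the recursion satisfies this bound by induction, Assumption 2 and Lemma 1(2). The second does so by Lemma 1(2), because $m_H^k$ is Lipschitz. For the third, apply (8) with $A$ equal to $\varphi(u-\cdot)$ or one of its first derivatives. For these, $\Lambda=Ce^{\|u\|}$ is admissible. This proves (9).

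Since $\theta_H\circ m_H=\mathrm{id}$, we have $V=U\circ G$ with $U=\theta_H\circ m_H-\theta_H\circ m_G$. Tameness gives $\|U\|+\|\nabla U\|\le C(\|E_{\tau-1}\|+\|\nabla E_{\tau-1}\|)$. By (9) and Assumption 2,

$$
\|V(x)\|\le C(\varepsilon+\rho)e^{\beta\|x\|},\qquad \mathrm{Lip}\big(V|_{B(0,r)}\big)\le C(\varepsilon+\rho)e^{r}\quad\text{for all }r>0. \tag{10}
$$

*Step 2: a nonzero limiting gradient field.* Suppose the lemma fails. Then there are pairs $G_n,H_n$ with $\varepsilon_n>n\rho_n$. In particular $\rho_n\to0$. Pass to a subsequence with $G_n\to G$ and $H_n\to H$.

By (4) and Lemma 1(3), $\int A(P_G-P_H)F\,dx=0$ for all $A,F\in C_c^\infty$. So $P_G=P_H$, and Theorem 2 gives $G=H$. By Lemma 1(3) again,

$$
\|V_n(x)\|\le C\|(m_{G_n}-m_{H_n})(G_n(x))\|\to0\qquad\text{for every }x .
$$

By (10) and Arzelà–Ascoli, a subsequence of $V_n/\varepsilon_n$ converges locally uniformly to a continuous field $V_\infty$ with $\|V_\infty(x)\|\le e^{\|x\|}$. Since $\beta<1$, (10) also shows that the supremum defining $\varepsilon_n$ is attained in a ball independent of $n$. Hence $V_\infty\ne0$.

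By (8) with $F=\mathrm{id}$, we have $(\tilde H_n-H_n)/\varepsilon_n\to0$ as distributions. Thus $V_\infty$ is the distributional limit of the gradient fields $(G_n-H_n)/\varepsilon_n$. It is continuous and curl-free, so $V_\infty=\nabla v$ for some $v\in C^1$. Normalizing $v(0)=0$ gives $|v(x)|\le e^{\|x\|}$.

*Step 3: the linearized stationarity equation.* Fix $F\in C_c^\infty(\mathbb R^d)$. In this step, constants may depend on $F$. Put $\pi_n=\pi_{G_n}$ and $F_n=S\sum_{k<\tau}K_{H_n}^kF$, which is tame. Invariance of $\pi_n$ under $K_{G_n}$ gives

$$
\int\pi_n(P_{G_n}-P_{H_n})F\,dx=\int\pi_n(I-K_{H_n})\sum_{k<\tau}K_{H_n}^kF\,dx=\int\pi_n\,[F_n\circ G_n-F_n\circ H_n]\,dx .
$$

By Lemma 2, we may take $A=\pi_n$ in (4) and (8). So the left side is $O(\rho_n)$, and replacing $H_n$ by $\tilde H_n=G_n-V_n$ in the last integral changes it by $O(\rho_n)$. Dividing by $\varepsilon_n$,

$$
\int\pi_n(x)\int_0^1\Big\langle\nabla F_n\big(G_n(x)-tV_n(x)\big),\frac{V_n(x)}{\varepsilon_n}\Big\rangle\,dt\,dx\to0 .
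$$

The bounds of Lemma 2 give a subsequence along which $\pi_n$ converges pointwise to a $K_G$-invariant probability density. By uniqueness, this density is $\pi=\pi_G$. The integrand above is bounded by $Ce^{-2\|x\|}$. Dominated convergence and Lemma 1(3) yield

$$
\int\pi(x)\Big\langle V_\infty(x),\Big(\nabla S\sum_{k<\tau}K_G^kF\Big)(G(x))\Big\rangle\,dx=0 . \tag{11}
$$

*Step 4: the limit vanishes.* Define

$$
\nu(y)=-\int\pi(x)\big\langle V_\infty(x),\nabla\varphi(y-G(x))\big\rangle\,dx .
$$

This function is integrable and has integral zero. For every bounded $\psi$,

$$
\int\nu\psi\,dy=\int\pi\,\langle V_\infty,(\nabla S\psi)\circ G\rangle\,dx .
$$

So (11) says that $\nu\sum_{k<\tau}K_G^k=0$. Applying $I-K_G$ gives $\nu=\nu P_G$, and Lemma 2 gives $\nu=0$.

For $\psi(y)=e^{\mathrm i\langle\omega,y\rangle}$, the function $S\psi$ is a nonzero multiple of $\psi$. Therefore

$$
\int\pi(x)\big\langle V_\infty(x),\nabla\psi(G(x))\big\rangle\,dx=0 . \tag{12}
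$$

By Fourier inversion, (12) holds for all $\psi\in C_c^\infty$. By mollification it holds for all compactly supported Lipschitz $\psi$, since $G^{-1}$ maps null sets to null sets.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near $0$, put $v_r=\chi(\cdot/r)\,v$, and take $\psi=v_r\circ G^{-1}$. Almost everywhere, $\nabla\psi(G(x))=\nabla G(x)^{-1}\nabla v_r(x)$. For $r\ge1$, the integrand in (12) is bounded by $Ce^{-\|x\|}$. Letting $r\to\infty$,

$$
0=\int\pi\,\big\langle V_\infty,(\nabla G)^{-1}V_\infty\big\rangle\,dx\ge\frac12\int\pi\,\|V_\infty\|^2\,dx .
$$

Since $\pi>0$, this forces $V_\infty=0$, contradicting Step 2. ∎

**Proof of Lemma 8.** By the Sobolev embedding theorem, functions in the unit ball of $W^{s,2}$ have values, gradients and Hessians bounded by $C$. In particular,

$$
\|\delta_u\|_*\le C,\qquad\|\delta_u-\delta_{u'}\|_*\le C\min\{1,\|u-u'\|\}.
$$

Coupling model chains through the same $X$ and the same noise shows, by dominated convergence, that $\Psi$ is continuous on the compact set $\mathcal G$. So finite nets exist.

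We have $\sum_ln_l2^l\le n_0\sum_l2^{-l/2}+2^{l_*+1}\le8n_0$. The bound on rounds follows from Lemma 4.

For $l\ge1$ we have $y=(y'+y'')/2$, so Taylor's theorem gives $\|\Xi_l\|_*\le C\|y'-y''\|^2$. By Lemma 3, $\mathbb E\|\Xi_l\|_*^2\le C4^{-l}$. This also holds for $l=0$. The norm on each component is a Hilbert norm, and the repetitions are independent. So the first component of $\hat\Psi_i$ has variance at most

$$
C\sum_l\frac{4^{-l}}{n_l}\le\frac C{n_0}\sum_l2^{-l/2}\le\frac C{n_0}.
$$

Its mean telescopes to the law of $(X,y)$ at level $l_*$. By Taylor's theorem and Lemma 3, this law is within

$$
C(2^{-l_*}+\sigma_0^2)\le C(n_0^{-1/2}+\sigma_0^2)
$$

of the law of $(X,D_{G_i}(X))$.

The second component is an empirical mean of bounded terms, so its variance is at most $C/n_0$. By Lemma 3, its bias is at most $C\sigma_0^2$. Together these bounds give

$$
\mathbb E\|\hat\Psi_i-\Psi(G_i)\|_*^2\le C\big(n_0^{-1}+\sigma_0^4\big).
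$$

Finally, the choice of $\hat G_i$ and the triangle inequality give $\rho(G_i,\hat G_i)\le2\|\hat\Psi_i-\Psi(G_i)\|_*+n_0^{-1/2}$. Squaring and taking expectations completes the proof. ∎
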